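\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{res}[thm]{Result}
\newcommand{\E}{\mathbb E}
\newcommand{\Av}{\mathbb A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\wt}{\widetilde}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{A Degree-Corrected Tracy--Widom Test for\\ Community Detection in Sparse Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral test of Bickel and Sarkar decides whether a network has community structure by comparing it with a dense Erd\H{o}s--R\'enyi graph. Observed networks are sparse and have uneven degrees, so a more useful null model is a random graph with the same degrees as the data. We prove edge universality for the normalized Laplacian of this model. Centered at the spectral radius of the random walk on the universal covering tree, the extreme nontrivial eigenvalues converge to independent Tracy--Widom laws, with a scaling that involves no feature of the degree sequence. The mean degree may range from $n^{\eps}$ to $n^{1/3-\eps}$, and the degrees may have a power-law tail. This gives a test of the degree-corrected null hypothesis that needs no fitted parameters and no bootstrap. We also show that for uneven degrees no centering computed from the degrees alone can work, and that about $69\%$ of the graphs with any admissible degree sequence are Ramanujan in the random-walk sense.
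\end{abstract}

\section{Introduction}

Most algorithms for finding communities in a network must be told how many to find. Bickel and Sarkar \cite{BS} proposed to remove this input by testing: a graph is split only if the hypothesis of a single community is rejected, and the procedure is repeated on the parts. Their null model is $G_{n,p}$ with $p$ fixed. Their statistic is the largest eigenvalue of the centered adjacency matrix, and its limit is the Tracy--Widom law $TW_1$. They conjectured the same limit for the second eigenvalue of the normalized Laplacian, left sparse graphs open, and named degree-corrected models as another candidate for the null.

These three matters belong together. A test against $G_{n,p}$ can reject merely because the degrees are uneven, and normalizing by the degrees is the usual remedy. But a degree-corrected null has $n$ unknown parameters. When the mean degree is $d$, each can be estimated only to relative accuracy $d^{-1/2}$, whereas the Tracy--Widom fluctuations have relative size $n^{-2/3}$. Lei \cite{Lei} extended the test to dense blockmodels. Zhang and Amini \cite{ZA} and Jin et al.\ \cite{JKTW} point to the difficulty of carrying the spectral approach further, and develop tests of other kinds.

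For sparse matrices with independent entries, edge universality was established in \cite{EKYY,LS,HLY,HY1}. At low density the edge needs a random correction, whose fluctuations are Gaussian \cite{HLY,HK}. For random $d$-regular graphs, the Tracy--Widom law is known for $n^{2/9}\ll d\ll n^{1/3}$ \cite{BHKY}, for $n^{\eps}\le d\le n^{1/3-\eps}$ \cite{HY2}, for $d\gg n^{2/3}$ \cite{He}, and for fixed $d$ \cite{HMY}. For irregular degrees, the results we know of give the first-order size of the extreme eigenvalues and the limiting spectral distribution \cite{BFSU,CLV,DLZ}, but not the edge fluctuations.

We prove the Tracy--Widom law for the normalized Laplacian of a sparse random graph with prescribed, possibly very uneven, degrees. The effects of sparsity and of heterogeneity are absorbed, to all orders in $1/d$, by one number that can be computed from the observed graph. The theorem contains the limit law of \cite{HY2} as the case of equal degrees. It also gives the sparse and degree-corrected form of the Laplacian conjecture of \cite{BS}. The conjecture as originally stated concerns fixed $p$, which is outside the range treated here.

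\section{Preliminaries and Proposed Method}

Let $A$ be the adjacency matrix of a simple graph on $n$ vertices, with degrees $d_1,\dots,d_n$ and mean degree $d$. Let $D$ be the diagonal matrix of degrees. As in \cite{BS}, the normalized Laplacian is $L=D^{-1/2}AD^{-1/2}$. Its eigenvalues are $1=\lambda_1\ge\lambda_2\ge\dots\ge\lambda_n$.

\paragraph{\textsc{The null model:}}
The graph is uniform among the simple graphs with a given graphical degree sequence. We assume that, for a fixed $\eps>0$,
\begin{equation}\label{eq:ass}
d\ge n^{\eps},\qquad \eps d\le d_i\le \eps^{-1}\sqrt n,\qquad \sum_i d_i^3\le d^2n^{4/3-\eps}.
\end{equation}
By Jensen's inequality the last condition implies $d\le n^{1/3-\eps}$. The ratio $\max_i d_i/d$ may grow polynomially in $n$.

\paragraph{\textsc{The covering tree:}}
The universal cover of a connected graph is the tree of non-backtracking walks from a fixed vertex. Let $\varrho=\varrho(A)$ be the spectral radius of simple random walk on this tree, that is, the norm of the lift of $L$. For a disconnected graph we take the maximum over components. With $\phi(s)=(\sqrt{1+4s}-1)/2$, a formula of Garza-Vargas and Kulkarni \cite{GK} gives
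\begin{equation}\label{eq:GK}
\varrho=\min_{y\in(0,\infty)^n}\ \max_i\ \frac1{y_i}\Big(1+\sum_jA_{ij}\,\phi\Big(\frac{y_iy_j}{d_id_j}\Big)\Big).
\end{equation}
This formula serves for computation and is not used in the proofs.

\begin{thm}\label{thm:main}
Let $A$ be uniform among the simple graphs with a degree sequence satisfying \eqref{eq:ass}. For each fixed $k$, the vectors
\[
\Big(2n^{2/3}\big(\lambda_{s+1}/\varrho-1\big)\Big)_{s=1}^{k}\qquad\text{and}\qquad
\Big(2n^{2/3}\big(-\lambda_{n+1-s}/\varrho-1\big)\Big)_{s=1}^{k}
\]
converge jointly in distribution to two independent copies of the $k$ largest points of the $\mathrm{Airy}_1$ point process, the edge limit of the Gaussian Orthogonal Ensemble (GOE). In particular,
\[
\Xi_n:=2n^{2/3}\Big(\frac{\lambda_2}{\varrho}-1\Big)\stackrel{d}{\longrightarrow}TW_1 .
\]
\end{thm}

Write $F_1$ for the distribution function of $TW_1$. By the theorem, the fraction of graphs whose nontrivial eigenvalues all lie in $[-\varrho,\varrho]$ tends to $F_1(0)^2\approx0.69$. The theorem also covers the degree-corrected blockmodel with one block.

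\begin{cor}\label{cor:CL}
Let the weights $\omega_1,\dots,\omega_n$ satisfy \eqref{eq:ass} in place of the degrees, and let edges appear independently with probabilities $\omega_i\omega_j/\sum_a\omega_a$. Then the conclusion of Theorem~\ref{thm:main} holds.
\end{cor}

The centering $\varrho$ depends on the edges and not only on the degrees. This cannot be avoided.

\begin{prop}\label{prop:nec}
In the setting of Theorem~\ref{thm:main}, suppose that $n^{-1}\sum_i d/d_i\ge1+\eps$. Then there is no deterministic sequence $a_n$ for which $n^{2/3}(\sqrt d\,\lambda_2-a_n)$ is tight.
\end{prop}

To describe the power of the test, let $\mathrm{Ncut}(U)=e(U,U^c)\,(1/\mathrm{vol}\,U+1/\mathrm{vol}\,U^c)$. Here $e(U,U^c)$ counts the edges leaving $U$, and $\mathrm{vol}\,U=\sum_{i\in U}d_i$.

\begin{lem}\label{lem:power}
If a graph of minimum degree $d_{\min}\ge2$ has a vertex set $U$ with $\mathrm{Ncut}(U)\le1-\kappa$ for some $\kappa>0$, then $\Xi_n\ge n^{2/3}(\kappa\sqrt{d_{\min}}-2)$.
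\end{lem}

\subsection{The Hypothesis Test}
Given a graph and a level $\alpha$, the test has three steps.
\begin{enumerate}
\item Compute $\lambda_2$, and compute $\varrho$ from \eqref{eq:GK}.
\item Form the p-value $1-F_1(\Xi_n)$.
\item Declare community structure if the p-value is below $\alpha$.
\end{enumerate}
Theorem~\ref{thm:main} holds along every sequence satisfying \eqref{eq:ass}, so the size of the test tends to $\alpha$ uniformly over such degrees. The test can serve as the stopping rule in the recursive bipartitioning algorithm of \cite{BS}.

\paragraph{\textsc{Relationship to work on regular graphs:}}
Several of our tools come from earlier papers. Integration by parts through switchings is from \cite{BHKY}, recursive moment estimates are from \cite{LS}, and the use of a random edge is from \cite{HLY,HY1}. Lemma~\ref{lem:cross} is a version of the expansion in unmatched indices; see \cite{HK,SX}. The comparison with a Gaussian perturbation through a loop equation follows \cite{HMY}. The equations for the Green function of a covering tree are due to Aomoto \cite{Ao}.

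For a regular graph the covering tree is deterministic and its Green function is explicit. Here the tree is random, and its edge fluctuates by more than $n^{-2/3}$. We therefore compare the resolvent with Aomoto's equations for the observed graph itself. Each edge carries a \emph{defect}, which measures its failure to behave like an edge of a tree. The key point is that, to every order in $d^{-1/2}$, a switching expresses a defect through resolvent entries between independently chosen vertices and products of two defects.

\section{Proof of Main Result}

The one substantial result that we quote is the edge relaxation theorem of Landon and Yau, stated here for the upper edge.

\begin{res}[Theorem 2.2 in \cite{LY}]\label{res:LY}
Let $V$ be a deterministic real symmetric $N\times N$ matrix of bounded norm, and let $m_V(z)=N^{-1}\Tr(V-z)^{-1}$. Let $\eta_*=N^{-a}$ with $0<a\le2/3$. Suppose that $V$ has no eigenvalue above $\rho+\eta_*$, and that for $\eta_*\le\eta\le10$,
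\begin{equation}\label{eq:reg}
\im m_V(\rho+x+\mathrm i\eta)\asymp
\begin{cases}\sqrt{|x|+\eta},&-1\le x\le0,\\ \eta/\sqrt{x+\eta},&0\le x\le1.\end{cases}
\end{equation}
Let $N^{c}\sqrt{\eta_*}\le t\le N^{-c}$ for a fixed $c>0$. Let $\xi$ be the solution of $t\,m_V'(\xi)=1$ above the spectrum of $V$, and put
\[
E_+=\xi-t\,m_V(\xi),\qquad \gamma_+=\big(-t^3m_V''(\xi)/2\big)^{-1/3}.
\]
If $W$ is a GOE matrix with off-diagonal variance $1/N$, then the $k$ largest eigenvalues of $\gamma_+N^{2/3}(V+\sqrt t\,W-E_+)$ converge in law to the $k$ largest $\mathrm{Airy}_1$ points.
\end{res}

We first prove an entrywise law and analyze the covering tree. We then derive a loop equation, which is used twice: to verify the hypotheses of Result~\ref{res:LY}, and to show that the Gaussian perturbation does not change the edge statistics.

\paragraph{\textsc{Notation:}}
An event holds with overwhelming probability (w.o.p.)\ if its complement has probability $O(n^{-K})$ for every $K$. We write $X\prec Y$ or $X=O_\prec(Y)$ if, for each $c>0$, $|X|\le n^cY$ w.o.p., uniformly in all indices and parameters. Every variable that we integrate has a polynomially bounded second moment, so $X\prec Y$ and $Y\ge n^{-C}$ imply $\E|X|\prec\E Y$. By a net argument, resolvent bounds hold simultaneously in the spectral parameter. Put
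\[
q=\sqrt d,\quad \theta_i=\frac d{d_i},\quad \pi_i=\frac{d_i}{nd},\quad T=D^{-1}A,\quad \tau=n^{-\eps/4},\quad t_*=\tau^{-1/2}n^{-1/3}.
\]
Then $\theta_i\le1/\eps$ and $t_*\le q^{-1}\le\tau^2$. Products of vectors are entrywise. We write $\av x=\sum_i\pi_ix_i$ and $\|x\|_2^2=\av{|x|^2}$. Note that $\av\theta=1$.

The vector $u=(\sqrt{\pi_i})_i$ satisfies $Lu=u$. Let $H$ be the restriction of $qL$ to $u^\perp$. Let $W$ be an independent GOE matrix on $u^\perp$ with off-diagonal variance $1/n$, and let $H_t=H+\sqrt t\,W$ for $0\le t\le t_*$. For $z=E+\mathrm i\eta$, let $R=(H_t-z)^{-1}$. Operators on $u^\perp$ are extended by zero on $u$. With $f_a=\sqrt{\theta_a}\,e_a$, define
\[
G_{ab}=f_a^TRf_b,\qquad g_a=G_{aa},\qquad m=\av g=\frac1n\Tr R,\qquad \sigma=z+(1+t)m .
\]
Since $\sum_l\pi_lf_l=u/\sqrt n$ and $\sum_l\pi_lf_lf_l^T=I/n$, we have
\begin{equation}\label{eq:ward}
\sum_l\pi_lG_{al}=0,\qquad \sum_l\pi_l|G_{al}|^2=\frac{\im g_a}{n\eta}.
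\end{equation}
The identity $(H_t-z)R=I-uu^T$ reads
\begin{equation}\label{eq:res}
\theta_i\delta_{ib}-\frac1n+zG_{ib}=q\sum_jT_{ij}G_{jb}+\sqrt t\,f_i^TWRf_b .
\end{equation}
Let $\partial_{il}$ be the derivative in $H_t$, at fixed $A$, along the compression of $f_if_l^T+f_lf_i^T$ to $u^\perp$. Thus $\partial_{il}G_{ab}=-G_{ai}G_{lb}-G_{al}G_{ib}$. Gaussian integration by parts gives
\begin{equation}\label{eq:gauss}
\E\big[(\sqrt t\,f_i^TWRf_b+tmG_{ib})F\big]=t\,\E\sum_l\pi_lG_{lb}(\partial_{il}F-G_{il}F).
\end{equation}

\paragraph{\textsc{Switchings:}}
Let $\Av$ be the average over two independent uniform oriented edges $(i,j)$ and $(k,l)$, which we call marked. Let $\Av_i$ be this average conditioned on $i$. Each marked vertex has law $\pi$. Let $\chi$ be the indicator that the four vertices are distinct and $A_{il}=A_{kj}=0$. From \eqref{eq:ass} and $\sum_{i,l}A_{il}d_id_l\le\sum_id_i^3$ we get
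\begin{equation}\label{eq:chi}
\Av_i(1-\chi)\le \frac Cd,\qquad \Av(1-\chi)\le C\tau^4n^{-2/3},\qquad \Av\,\delta_{il}\le \frac Cd\,\tau^4n^{-2/3}.
\end{equation}
When $\chi=1$, let $\wt A$ be the graph in which $ij,kl$ are replaced by $il,kj$. A tilde marks any quantity evaluated at $(\wt A,W)$. The map $(A,j,k,l)\mapsto(\wt A,l,k,j)$ is an involution, so
\begin{equation}\label{eq:switch}
\E\Av_i[\chi F(A,j,k,l)]=\E\Av_i[\chi F(\wt A,l,k,j)].
\end{equation}
The measure is uniform and a graph has at most $n^4$ switchings. Hence anything that holds w.o.p.\ for $A$ holds w.o.p.\ for all $\wt A$ at once.

With $\Delta=\wt A-A$ and $z$ held fixed, the resolvent expansion is
\begin{equation}\label{eq:exp}
\wt G=\sum_{s\ge0}(-q)^{-s}G(\Delta G)^s=G+q^{-1}\partial_\Delta G+\cdots,\qquad
\partial_\Delta=\partial_{il}+\partial_{kj}-\partial_{ij}-\partial_{kl},
\end{equation}
where $-\partial_\Delta G_{ab}=(G_{ai}-G_{ak})(G_{lb}-G_{jb})+(G_{al}-G_{aj})(G_{ib}-G_{kb})$. In particular,
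\begin{equation}\label{eq:B}
\begin{aligned}
q\wt G_{lb}&=qG_{lb}-g_lG_{ib}+B_b+(\text{terms of order }q^{-1}),\\
B_b&=-(G_{li}-G_{lk})(G_{lb}-G_{jb})+g_lG_{kb}+G_{lj}(G_{ib}-G_{kb}).
\end{aligned}
\end{equation}

\paragraph{\textsc{An entrywise law:}}
Let $m_{sc}$ be the Stieltjes transform of the semicircle law.

\begin{lem}\label{lem:weak}
The following hold uniformly in $0\le t\le t_*$.
\begin{enumerate}
\item[(i)] Fix $\gamma>0$. For $|E|\le2q$ and $n^{-1+\gamma}\le\eta\le n$,
\[
Z_{ib}:=\theta_i\delta_{ib}+\sigma G_{ib}\prec q^{-1}+(n\eta)^{-1/2}.
\]
Also, w.o.p., $(1+|z|)|G_{ib}|\le C$ and $|m-m_{sc}|\le n^{-c}$ for some $c>0$.
\item[(ii)] $\im g_a\prec\im m$, simultaneously for all $z$ in the upper half-plane.
\item[(iii)] For every $c>0$, $\|H_t\|\le2+c$ w.o.p.
\item[(iv)] $\|T\theta-1\|_\infty\prec q^{-1}$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Suppose that $(1+|z|)\max|G_{ab}|\prec\Gamma$ at $z$ and at all points of the domain above $z$, where $1\le\Gamma\le q^{1/2}$. Suppose also that at $z$,
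\[
\max_{a\ne b}|G_{ab}|\prec\Gamma_o,\qquad \max_a\frac{\im g_a}{n\eta}\prec\psi^2,\qquad q^{-1}\le\psi\le1 .
\]
All three parameters are deterministic. Combine \eqref{eq:res}--\eqref{eq:B}, using $\Av_iG_{lb}=0$ and $\Av_ig_l=m$. This gives
\begin{equation}\label{eq:weakstein}
\E[Z_{ib}F]=\E\Av_i\big[\chi q\wt G_{lb}(\wt F-F)\big]+t\,\E\sum_l\pi_lG_{lb}\partial_{il}F
+\E\big[F\big(\Av_iB_b+O_\prec(\Gamma^3/q)\big)\big].
\end{equation}

Every term of $B_b$ except $G_{lk}G_{jb}$ has a factor joining $\{k,l\}$ to $\{i,j,b\}$. By \eqref{eq:ward} such a term has average $O_\prec(\Gamma\psi)$. For the remaining term, \eqref{eq:res} gives
\[
q\,\Av G_{kl}=1-n^{-1}+zm-\sqrt t\,n^{-1}\Tr WR\prec\Gamma .
\]
Here we used $\|W\|\le3$ w.o.p., and $n^{-1}\Tr|R|\le C\sum_s\im m(E+\mathrm i2^s\eta)$, the sum being over $s\ge0$ with $2^s\eta\le n$. Thus $\Av_iB_b\prec\Gamma^2\psi$.

By \eqref{eq:ward} and \eqref{eq:exp}, $q|\wt m-m|+|\partial_{il}m|\prec\psi^2$, and
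\[
q|\wt Z_{ib}-Z_{ib}|+|\partial_{il}Z_{ib}|\prec\Gamma^C\big(|G_{lb}|+|G_{jb}|+|G_{il}|+|G_{ij}|+\psi\big).
\]
In $L^2(\Av_i)$ the right side is $O_\prec(\Gamma^C(\psi+\Gamma_o))$, since $j=b$ has probability at most $C/d$. In the same norm, $\chi\wt G_{lb}\prec\Gamma^2\psi$. Take $F=\overline{Z_{ib}}\,|Z_{ib}|^{2p-2}$ in \eqref{eq:weakstein}, and put $U=|Z_{ib}|+\Gamma^C/q$. We obtain
\[
\E|Z_{ib}|^{2p}\prec\Gamma^C\big(\psi\,\E U^{2p-1}+\psi(\psi+\Gamma_o)\,\E U^{2p-2}\big),
\]
with an exponent $C$ independent of $p$. Young's and Markov's inequalities yield
\begin{equation}\label{eq:Zbound}
Z_{ib}\prec\Gamma^C\sqrt{\psi(\psi+\Gamma_o)}.
\end{equation}

Now let $\Gamma=\Gamma_o=n^\nu$ for a small $\nu>0$, and let $\psi=q^{-1}+(\Gamma/n\eta)^{1/2}$. Then $Z_{ib}\prec n^{-c}$, and averaging $Z_{ii}$ gives $1+zm+m^2\prec n^{-c}$. So $m$ is within $O_\prec(n^{-c/2})$ of $m_{sc}$ or of $1/m_{sc}$. The first case holds at $\eta=n$, and the distance between the two roots is increasing in $\eta$. By continuity, $m-m_{sc}\prec n^{-c/2}$. Hence $|\sigma|\asymp1+|z|$ and $(1+|z|)|G_{ib}|\le C$ w.o.p.

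Since $|\partial_\eta G_{ab}|\le\eta^{-1}\max_{a'}|g_{a'}|$, this bound gives the hypothesis with $\Gamma=n^\nu$ down to the height $n^{-\nu}\eta$. Starting at $\eta=n$, we cover the domain in a bounded number of steps. We may then take $\Gamma=1$. As $|G_{ib}|\le C|Z_{ib}|$ for $i\ne b$, iterating \eqref{eq:Zbound} gives $Z_{ib}\prec\psi$ for every permitted $\psi$. This proves (i).

(ii) W.o.p.\ $\|H_t\|\le2q$. If $v$ is a unit eigenvector with eigenvalue $E$, then $(f_a^Tv)^2\le\eta\im g_a(E+\mathrm i\eta)$. Since $\gamma$ is arbitrary, $(f_a^Tv)^2\prec1/n$. The claim follows from the spectral decomposition.

(iii) Let $X=\sum_i\pi_iZ_{ii}=1+\sigma m$. In $\Av B_i$, the terms $g_lG_{ki}$ and $G_{lj}g_i$ vanish by \eqref{eq:ward}, and the other terms are $O_\prec(\psi^2)$. Also $q|\wt X-X|+|\partial_{il}X|\prec(1+|z|)\psi^2$. Average \eqref{eq:weakstein} over $b=i$, with $F=\overline X|X|^{2p-2}$. As before we obtain
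\[
X\prec q^{-1}+(1+|z|)^{1/2}\psi^{3/2}.
\]
Let $2+c\le|E|\le2q$ and $n\eta=1/\tau$. There $|m-m_{sc}|\le C(|X|+t)/(1+|z|)$ and $\im m_{sc}\le C\eta$. The choice $\psi=\tau^{1/2}$ gives $\im m\prec\tau^{3/4}$. By (ii) we may then take $\psi=\tau^{7/8}$, which gives $\im m\prec\tau^{21/16}$. An eigenvalue at $E$ would force $\im m\ge\tau$, so there is none.

(iv) Let $X=(T\theta)_i-1=\Av_i(\theta_j-1)$. We have $\Av_i(\theta_l-1)=0$ and $|\wt X-X|\le C/d$. So \eqref{eq:chi} and \eqref{eq:switch} give $\E X^{2p}\le C_pd^{-1}\E(|X|+d^{-1})^{2p-2}$, which proves the claim.
\end{proof}

\paragraph{\textsc{The equation of the covering tree:}}
Call $A$ \emph{good} if $\|H\|\le3$ and $\|T\theta-1\|_\infty\le\tau$. This holds w.o.p.\ by Lemma~\ref{lem:weak}. A good graph is connected and satisfies
\begin{equation}\label{eq:gap}
\|Tx\|_2\le3q^{-1}\|x\|_2\qquad\text{whenever }\av x=0 .
\end{equation}
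For a bounded vector $x$, put $\cN(x)_a=d\sum_bT_{ab}\,\phi(x_ax_b/d)$, so that $\cN(x)=x\,Tx+O(1/d)$. The next lemma is deterministic, and in it $m$ is a free complex variable.

\begin{lem}\label{lem:cover}
Let $A$ be good. There are analytic functions $\Lambda(m)\in\mathbb C$ and $w(m)\in\mathbb C^n$ on $|m|\le3$, real for real $m$, with $\Lambda=1+m^2+O(\tau)$ and $\|w-1\|_\infty=O(\tau)$, such that the following hold.
\begin{enumerate}
\item[(i)] Suppose that $\av y=1$ and $\|y-\theta\|_\infty+|\beta-1-m^2|=O(\tau)$. Let $r=\theta-\beta y+\cN(my)$. Then
\[
\Lambda(m)-\beta=\av{wr}+O(\tau\|r\|_2^2).
\]
\item[(ii)] Up to $O(n^{-10})$, the vector $w$ is obtained from $\theta$, $m$ and bounded constants by a bounded number of sums, products and applications of $T$ and $\av\cdot$. The formula is the same for all good $A$.
\item[(iii)] For $0\le t\le t_*$, the function $z_t(m)=-\Lambda(m)/m-tm$ has a unique critical point $m_t=-1+O(\tau)$ in $[-2,0)$, which is its minimum there. The value $\rho_t=z_t(m_t)=2+O(\tau)$ satisfies $\frac{d}{dt}\rho_t=-m_t$ and $\rho_0=q\varrho$. Moreover,
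\begin{equation}\label{eq:square}
\Lambda(m)+\rho_tm+tm^2=(m-m_t)^2(1+O(\tau)).
\end{equation}
\item[(iv)] If $\wt A$ is also good, then
\[
\wt\Lambda(m)-\Lambda(m)=\frac{2m^2(\theta_i-\theta_k)(\theta_l-\theta_j)+O(\tau)}{nd},\qquad |\wt\rho_t-\rho_t|\le\frac C{nd}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
We first solve the system
\begin{equation}\label{eq:aomoto}
\beta y=\theta+\cN(my),\qquad \av y=1.
\end{equation}
Write $y=\theta+x$ and $\beta=1+m^2+\ell$. Use the single unknown $\xi=x+\ell\theta$, so that $\ell=\av\xi$ and $x=\xi-\av\xi\theta$. With $K\xi=\theta\,Tx$, the system becomes
\begin{equation}\label{eq:fix}
(1-m^2K)\xi=m^2y\,(T\theta-1)+m^2x\,Tx-\ell x+\big(\cN(my)-m^2y\,Ty\big).
\end{equation}
Adjoints below refer to the bilinear form $\av{xx'}$. Both $K$ and $K^*$ are bounded on $\ell^\infty$, and by \eqref{eq:gap} they have norm $O(1/q)$ on $L^2(\pi)$. Since $\pi_a\ge\eps/n$, their $s$-th powers have $\ell^\infty$ norm at most $C\sqrt n\,(C/q)^s$. So $1-m^2K$ and its adjoint have bounded inverses in both norms.

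In $\ell^\infty$, the right side of \eqref{eq:fix} is $O(\tau+\|\xi\|_\infty^2)$ and has Lipschitz constant $O(\tau+\|\xi\|_\infty)$. The contraction principle gives a unique solution $\xi^0$ in a ball of small fixed radius. It is analytic in $m$ and has norm $O(\tau)$. Let $(y^0,\Lambda)$ be the corresponding solution of \eqref{eq:aomoto}.

The derivative of $\xi\mapsto\beta y-\cN(my)$ at $\xi^0$ is $\mathcal L=1-m^2K-J$, where $J$ is the derivative of the right side of \eqref{eq:fix}. Both $J$ and $J^*$ have norm $O(\tau)$ in both norms. Define $w=(\mathcal L^*)^{-1}1$. Since $K^*1=T\theta-\av{\theta\,T\theta}=O(\tau)$, we get $w=1+O(\tau)$. The contraction, the Neumann series and the Taylor series of $\phi$ each gain a power of $n$ in a bounded number of steps. Truncating them proves (ii).

For (i), now let $x=y-y^0$, $\ell=\beta-\Lambda$ and $\xi=x+\ell\theta$. Taylor's formula gives
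\[
-r=\mathcal L\xi+Q,\qquad Q=\ell x-m^2x\,Tx+O\big(d^{-1}(|x|^2+T|x|^2)\big).
\]
Since $\|Q\|_2\le C\tau\|\xi\|_2$, we have $\|\xi\|_2\le C\|r\|_2$, and so $\av{|Q|}\le C\|r\|_2^2$. From $\av x=0$ and \eqref{eq:gap} we also get $|\av Q|\le Cq^{-1}\|r\|_2^2$. Pairing with $w$ gives $-\av{wr}=\ell+\av{wQ}$, and (i) follows.

For (iv), apply (i) to the graph $\wt A$ and the pair $(y^0,\Lambda)$ belonging to $A$. The residual is $r_a=d_a^{-1}\sum_b\Delta_{ab}(m^2\theta_a\theta_b+O(\tau))$, which gives the first formula. The second follows because $\rho_t$ is the minimum of $z_t$.

In (iii), the claims on $m_t$ follow from $m^2z_t'(m)=1-m^2+O(\tau)$ and Cauchy's estimates. The left side of \eqref{eq:square} has a double zero at $m_t$ and equals $(m+1)^2+O(\tau)$. Dividing by $(m-m_t)^2$ and using the maximum principle gives \eqref{eq:square}.

It remains to identify $\rho_0$. Suppose that, before an edge $ab$ is inserted, the block of $G$ on $\{a,b\}$ is $\mathrm{diag}(x_1,x_2)$. After the insertion it is
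\[
\frac1{1-s}\begin{pmatrix}x_1&-x_1x_2/q\\-x_1x_2/q&x_2\end{pmatrix},\qquad s=\frac{x_1x_2}d .
\]
Since $\phi(s/(1-s)^2)=s/(1-s)$, the new block satisfies
\begin{equation}\label{eq:treeedge}
G_{ab}+q\,\phi(g_ag_b/d)=0 .
\end{equation}
Define $\hat g_a(z)$ in the same way as $g_a$, but from the lift of $qL$ to the covering tree, and let $\hat m=\av{\hat g}$. Deleting an edge disconnects the tree, so \eqref{eq:treeedge} holds on each of its edges for large $|z|$. The resolvent identity then gives Aomoto's equations $\theta+z\hat g+\cN(\hat g)=0$. Thus $y=\hat g/\hat m$ and $\beta=-z\hat m$ solve \eqref{eq:aomoto} with $m=\hat m$. They tend to $\theta$ and $1$ as $z\to\infty$, so by uniqueness $z=z_0(\hat m(z))$ for large $z$.

The function $\hat m$ is the Stieltjes transform of the average of the spectral measures at lifts of the $n$ vertices. This measure has nonnegative moments, and its support is the whole spectrum of the lift. By Pringsheim's theorem, the largest real singularity of $\hat m$ is $q\varrho$. On the other hand, the inverse of $z_0:(m_0,0)\to(\rho_0,\infty)$ is analytic along $(\rho_0,\infty)$ and has a square-root singularity at $\rho_0$. Hence $\rho_0=q\varrho$.
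\end{proof}

For graphs that are not good we set $\Lambda=1+m^2$. Whenever $\Lambda$ is evaluated at the random variable $m$, we multiply it by a smooth cutoff that equals one on $|m|\le2$ and vanishes for $|m|\ge3$. W.o.p.\ neither convention has any effect.

\paragraph{\textsc{Defects and diagrams:}}
From now on the spectral parameter follows the random edge:
\[
z=\rho_t+\zeta,\qquad \zeta\text{ deterministic},\qquad |\zeta|\le20,\qquad \eta=\im\zeta\ge\tau n^{-2/3}.
\]
A tilde now includes the change of $\rho_t$. In this range $(n\eta)^{-1/2}\ll q^{-1}$. So Lemma~\ref{lem:weak} gives $|m|\asymp1$ and
\begin{equation}\label{eq:apriori}
G_{ab}-\theta_a\delta_{ab}m\prec q^{-1},\qquad 1+\sigma m\prec q^{-1}.
\end{equation}
Let $\Psi$ be any deterministic number with
\begin{equation}\label{eq:Psi}
\frac{\im m}{n\eta}\prec\Psi^2,\qquad \tau n^{-2/3}\le\Psi^2\le q^{-2}.
\end{equation}
By \eqref{eq:ward} and Lemma~\ref{lem:weak}(ii), $\sum_l\pi_l|G_{al}|^2\prec\Psi^2$ and $\partial_zG_{ab}\prec n\Psi^2$. Since $|\wt z-z|\le C/(nd)$, the expansion \eqref{eq:exp} remains valid up to $O_\prec(\Psi^2/d)$. In particular,
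\begin{equation}\label{eq:dm}
\partial_{ab}m\prec\Psi^2,\qquad \wt m=m+q^{-1}\partial_\Delta m+O_\prec(\Psi^2/d).
\end{equation}
All series in $1/q$, including those defined by $\phi$, are cut off at a fixed order for which the remainder is $O_\prec(n^{-10})$. We do not display these remainders. By \eqref{eq:chi}, inserting or removing $\chi$ costs $O_\prec(\tau\Psi^2)$ in the $\Av$-average of any quantity that is $O_\prec(1+q\delta_{il})$. We use this without further comment.

Let $\Phi$ and $Y$ be functions of $(A,W)$, with $\Phi$ smooth in $W$, and with $\Phi$, $\partial_{ab}\Phi$, $Y>0$ and $1/Y$ polynomially bounded. We call $(\Phi,Y)$ \emph{admissible} if
\[
|\Phi|+\wt Y\prec Y,\qquad q|\wt\Phi-\Phi|+|\partial_{ab}\Phi|\prec\Psi Y .
\]
Multiplying $\Phi$ by $m$, $z$ or $\bar z$ preserves admissibility. In view of \eqref{eq:treeedge}, we define the \emph{defect} of an edge by
\[
\cE_{ij}=G_{ij}+q\,\phi(g_ig_j/d).
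\]

\begin{lem}\label{lem:defect}
When $\chi=1$, we have
\begin{equation}\label{eq:defect}
\begin{aligned}
q\wt\cE_{il}&=qG_{il}+B^*+q^{-1}M+O_\prec(\Psi^2/q),\\
B^*&=-(G_{il}-\cE_{kl})(G_{il}-\cE_{ij})+g_lG_{ik}+G_{jl}(g_i-G_{ik}).
\end{aligned}
\end{equation}
Here $M$ is a polynomial with bounded coefficients in $g_i,g_j,g_k,g_l$, the defects $\cE_{ij},\cE_{kl}$, and the entries $G_{ik},G_{il},G_{jk},G_{jl}$. Each of its monomials contains one of the last four entries or the product $\cE_{ij}\cE_{kl}$. Moreover, for an admissible pair,
\begin{equation}\label{eq:defect2}
\E\big[Y\,\Av|\cE_{ij}|^2\big]\prec\Psi^2\,\E Y .
\end{equation}
\end{lem}

\begin{proof}
Hold $z$ fixed. By \eqref{eq:exp}, the block of $\wt G$ on the marked vertices is a function of the same block of $G$. Eliminate $G_{ij}$ and $G_{kl}$ in favor of the defects. Then $\wt\cE_{il}$ is a power series in $1/q$ whose coefficients are polynomials in the ten listed variables. By \eqref{eq:B}, its first two coefficients are $G_{il}$ and $B^*$.

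Treat the ten variables as free. Suppose that $\cE_{ij}$ and the four entries joining the two edges vanish. The defect of an edge is an analytic function of its $2\times2$ block before insertion. By \eqref{eq:treeedge}, it equals the off-diagonal entry of that block times $1+O(1/q)$. So after $ij$ and $kl$ are deleted, the index $i$ is decoupled from the other three. It stays decoupled when $kj$ is inserted. Inserting $il$ and using \eqref{eq:treeedge} again gives $\wt\cE_{il}=0$. The same argument works with $\cE_{kl}$ and $l$ in place of $\cE_{ij}$ and $i$. This proves the claim about the monomials.

Finally, apply \eqref{eq:switch} to $|\cE_{ij}|^2Y$ and use \eqref{eq:defect}. This gives
\[
\E\big[Y\Av|\cE_{ij}|^2\big]\prec\Psi^2\,\E Y+q^{-2}\,\E\big[Y\Av|\cE_{ij}|^2\big],
\]
and the last term can be absorbed on the left.
\end{proof}

A \emph{diagram} is a multigraph of bounded size, together with a monomial $\mathsf M$ of bounded degree in the symbols $\theta_v$, $G_{vv'}$ and $\overline{G_{vv'}}$ indexed by its vertices. If it has $c$ components, its value is
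\begin{equation}\label{eq:diagram}
n^{-c}\sum_{x}\ \prod_{v}\frac1{\theta_{x_v}}\ \prod_{\text{edges }vv'}\frac{\theta_{x_v}\theta_{x_{v'}}A_{x_vx_{v'}}}d\ \ \mathsf M(x),
\end{equation}
where each label $x_v$ runs over $1,\dots,n$. For a forest, the weight in \eqref{eq:diagram} is the law of independent stationary random walks indexed by the trees. Each further edge multiplies the weight by at most one. So every value is $O_\prec(1)$. A factor $G_{vv'}$ or $\overline{G_{vv'}}$ is a \emph{cross factor} if $v$ and $v'$ lie in different components. By the Cauchy--Schwarz inequality, a diagram with two cross factors has value $O_\prec(\Psi^2)$.

Fixing the label of one vertex to be $i$ and dividing by $\pi_i$ gives a vector with entries $O_\prec(1)$. A \emph{local function} is a linear combination of boundedly many such vectors with bounded deterministic coefficients. Local functions include $\theta$ and $g$, and they are closed under products, conjugation, $T$ and $\av\cdot$. So $w(m)$ is a local function, up to the error in Lemma~\ref{lem:cover}(ii). In the same way, fixing labels $i$ and $b$ in two different components and dividing by $\pi_i\pi_b$ defines a \emph{local kernel} $h_{ib}\prec1$.

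We need the effect of a switching on a local function or kernel $h$. Substituting \eqref{eq:exp} and $\wt A=A+\Delta$ into \eqref{eq:diagram} gives
\begin{equation}\label{eq:dh}
\wt h=h+q^{-1}\partial_\Delta h+q^{-2}h^{(2)}+O_\prec(\Psi^2/d),\qquad h^{(2)}\prec1 .
\end{equation}
Indeed, replacing $A$ by $\Delta$ on an edge deletes that edge, glues each of its endpoints to a marked vertex, and produces a coefficient $\pm1/d$. The factor $\theta$ at such an endpoint either cancels the weight $1/\theta$ of the vertex lost in the gluing, or joins the monomial.

Now multiply a term of \eqref{eq:dh} by a monomial, and average over the marked edges, and over $b$ for a kernel. Every component of the resulting multigraph contains a marked edge or is an untouched component of the original one. So the number of components cannot increase, and one of the following holds.
\begin{quote}
$(*)$\quad The number of components drops, and the average is $O_\prec(1/n)$. Or the average is the value of a diagram in which the edge $ij$, the edge $kl$ and the vertex $b$ still lie in different components.
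\end{quote}
The first case is negligible because $1/n\le\tau\Psi^2$. The next lemma shows that, in expectation, one cross factor is as good as two.

\begin{lem}\label{lem:cross}
For every local kernel $h$ and admissible $(\Phi,Y)$, both
\[
\cU_0(h,\Phi)=\E\sum_{i,b}\pi_i\pi_b\,h_{ib}G_{ib}\,\Phi
\qquad\text{and}\qquad
\cU_1(h,\Phi)=\E\Av\sum_b\pi_b\,h_{ib}\,qG_{jb}\,\Phi
\]
are $O_\prec(\Psi^2\E Y)$.
\end{lem}

\begin{proof}
Write $\equiv$ for equality up to $O_\prec(\Psi^2\E Y)$ and up to $q^{-1}$ times a bounded linear combination of quantities $\cU_0,\cU_1$ with the same $Y$. By \eqref{eq:switch},
\[
\cU_1(h,\Phi)\equiv\E\Av\sum_b\pi_b\,\chi\,q\wt G_{lb}\,\wt h_{ib}\,\wt\Phi .
\]
We may replace $\wt\Phi$ by $\Phi$, because $\sum_b\pi_b|\wt G_{lb}|\prec\Psi$. Insert \eqref{eq:B} and \eqref{eq:dh}. Every term in the expansion of $\wt G_{lb}$ has a factor joining $b$ to a marked vertex. By $(*)$, all terms of order $q^{-1}$ or smaller are therefore $\equiv0$. The term $qG_{lb}h_{ib}$ averages to zero by \eqref{eq:ward}. The terms of order one are as follows.
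\begin{itemize}
\item In $G_{lb}\,\partial_\Delta h_{ib}$, the part coming from $\partial_{ij}$ averages to zero. The other parts have a second cross factor, which involves $k$ or $l$.
\item In $G_{lk}(G_{lb}-G_{jb})h_{ib}$, write $G_{lk}=\cE_{kl}-q\phi(g_kg_l/d)$. The defect contributes $O_\prec(\Psi^2\E Y)$ by \eqref{eq:defect2} and Cauchy--Schwarz. The other part carries a factor $q^{-1}$ and a cross factor.
\item The term $g_lG_{kb}h_{ib}$ contributes $q^{-1}\cU_1(h',\Phi)$, where $h'_{lb}=g_l\sum_i\pi_ih_{ib}$.
\item The other terms of $B_bh_{ib}$ have two cross factors.
\item The term $-g_lG_{ib}h_{ib}$ contributes $-\cU_0(h,m\Phi)$.
\end{itemize}
Thus $\cU_1(h,\Phi)\equiv-\cU_0(h,m\Phi)$.

Next multiply \eqref{eq:res} by $\pi_i\pi_bh_{ib}\Phi$, sum, and apply \eqref{eq:gauss}. The terms on the right of \eqref{eq:gauss} have two cross factors, or one cross factor and a derivative of $\Phi$. So $\cU_0(h,(z+tm)\Phi)\equiv\cU_1(h,\Phi)$. Together the two relations give $\cU_0(h,\sigma\Phi)\equiv0$ for every admissible $\Phi$.

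With $X=1+\sigma m\prec q^{-1}$, we have $1=-\sigma m(1+X+\dots+X^{s-1})+X^s$. Taking $s$ large shows that $\cU_0(h,\Phi)\equiv0$, and hence $\cU_1(h,\Phi)\equiv0$. Each use of these two relations gains a factor $q^{-1}\le n^{-\eps/2}$. After boundedly many iterations, the trivial bound $O_\prec(q\,\E Y)$ finishes the proof.
\end{proof}

\paragraph{\textsc{The loop equation:}}
Define
\[
P=\Lambda(m)+zm+tm^2,\qquad r=\theta+(z+tm)g+\cN(g).
\]
By \eqref{eq:apriori}, Lemma~\ref{lem:cover}(i) applies with $y=g/m$ and $\beta=-m(z+tm)$. Together with \eqref{eq:square}, it gives w.o.p.
\begin{equation}\label{eq:P}
P=\zeta m+(m-m_t)^2(1+O(\tau)),\qquad P=\av{wr}+O(\tau\|r\|_2^2).
\end{equation}

\begin{lem}\label{lem:loop}
Let $(\Phi,Y)$ be admissible.
\begin{enumerate}
\item[(i)] For every local function $h$, $\E[\av{hr}\Phi]\prec\Psi^2\E Y$. Also $\E[\|r\|_2^2\,\Phi]\prec\Psi^2\E Y$.
\item[(ii)] Suppose that $Y$ is deterministic and that, for an array $\Phi_{ab}\prec\Psi Y$,
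\begin{equation}\label{eq:strong}
\wt\Phi=\Phi+q^{-1}(\Phi_{il}+\Phi_{kj}-\Phi_{ij}-\Phi_{kl})+O_\prec(\Psi Y/d).
\end{equation}
Then
\[
\E[P\Phi]=\E\sum_{i,l}\pi_i\pi_l\,G_{il}(\Phi_{il}-G_{il}\Phi)+O_\prec(\tau\Psi^2Y).
\]
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:res}, $r_i=n^{-1}+q\,\Av_i\cE_{ij}+\sqrt t\,f_i^TWRf_i+tmg_i$. By \eqref{eq:gauss}, the last two terms contribute $O_\prec(t\Psi^2\E Y)$. So, up to errors $O_\prec(\tau\Psi^2\E Y)$, the quantity $\E[\av{hr}\Phi]$ equals
\[
\mathcal S(h):=\E\Av[q\cE_{ij}h_i\Phi],
\]
and by \eqref{eq:switch} it also equals $\E\Av[\chi\,q\wt\cE_{il}\,\wt h_i\wt\Phi]$.

Insert \eqref{eq:defect} and \eqref{eq:dh}, and write $\wt\Phi=\Phi+(\wt\Phi-\Phi)$. Among the terms multiplying $\Phi$, the term $qG_{il}h_i$ averages to zero. Each term of order $q^{-1}$ or smaller contains $\cE_{ij}\cE_{kl}$ or an entry joining the two marked edges. It contributes $O_\prec(\tau\Psi^2\E Y)$, by \eqref{eq:defect2} in the first case, and by $(*)$ and Lemma~\ref{lem:cross} in the second. In the terms multiplying $\wt\Phi-\Phi\prec\Psi Y/q$, we may replace $q\wt\cE_{il}\wt h_i$ by $qG_{il}h_i$ at the same cost, by \eqref{eq:ward} and \eqref{eq:defect2}. Hence
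\begin{equation}\label{eq:S}
\mathcal S(h)=\E\Av\big[(B^*h_i+G_{il}\,\partial_\Delta h_i)\Phi\big]+\E\Av\big[\chi\,qG_{il}h_i(\wt\Phi-\Phi)\big]+O_\prec(\tau\Psi^2\E Y).
\end{equation}
The first term is $O_\prec(\Psi^2\E Y)$ by Lemma~\ref{lem:cross} and \eqref{eq:defect2}. So is the second, by admissibility. This proves the first claim of (i). For the second claim, take $h=\bar r$ and absorb the coefficient $\bar z$ into $\Phi$.

For (ii), by \eqref{eq:P} and (i) with $\Phi=Y=1$, it suffices to evaluate \eqref{eq:S} at $h=w$. Since $w$ depends on $G$ only through $m$, we have $\partial_\Delta w\prec\Psi^2$, and that term is negligible. Averaging over $l$ given $k$ applies $T$. So \eqref{eq:ward} and \eqref{eq:gap} show that, for $a\in\{i,j\}$ and any $F$ not depending on $l$,
\begin{equation}\label{eq:leaf}
\Av[G_{al}F]\prec q^{-1}\Psi\,(\Av|F|^2)^{1/2}.
\end{equation}
The terms of $B^*w_i$ are as follows.
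\begin{itemize}
\item The terms $g_iG_{jl}w_i$ and $G_{il}\cE_{ij}w_i$ average to zero.
\item The term $g_lG_{ik}w_i$ gives $q^{-1}$ times a quantity $\cU_1$.
\item The term $G_{jl}G_{ik}w_i$ is covered by \eqref{eq:leaf}.
\item The term $\cE_{ij}\cE_{kl}w_i$ gives $q^{-1}\mathcal S(h')$ for the local function $h'=w\,\Av\cE_{kl}$.
\item In $G_{il}\cE_{kl}w_i$ and $G_{il}^2w_i$, replacing $w_i$ by $1$ costs $O_\prec(\tau\Psi^2Y)$. The first then averages to zero.
\end{itemize}
Only $-G_{il}^2\Phi$ survives. In the second term of \eqref{eq:S}, insert \eqref{eq:strong} and again replace $w_i$ by $1$. The terms with $\Phi_{ij}$ and $\Phi_{kl}$ average to zero, and the term with $\Phi_{kj}$ is covered by \eqref{eq:leaf}. This leaves $G_{il}\Phi_{il}$.
\end{proof}

\begin{lem}\label{lem:edge}
Uniformly in $0\le t\le t_*$,
\[
|m-m_t|\prec|\zeta|^{1/2}+\frac1{n\eta},\qquad (\lambda_{\max}(H_t)-\rho_t)_+\prec n^{-2/3}.
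\]
Moreover, w.o.p.\ $H$ satisfies the hypotheses of Result~\ref{res:LY} with $\rho=\rho_0$ and $\eta_*=\tau^{-1/2}n^{-2/3}$, and the constants belonging to $H_{t_*}$ satisfy $E_+=\rho_{t_*}+o(n^{-2/3})$ and $\gamma_+=1+o(1)$.
\end{lem}

\begin{proof}
Suppose that $|m-m_t|\prec b$ for a deterministic $b=O(1)$ with $\Psi+|\zeta|^{1/2}=O(b)$. We claim that
\begin{equation}\label{eq:Pbound}
P\prec\kappa:=b^{1/2}\Psi^{3/2}.
\end{equation}
By \eqref{eq:square}, $\partial_mP\prec b$. Since $1/(nq)\le\Psi^3$, Lemma~\ref{lem:cover}(iv) and \eqref{eq:dm} give $q|\wt P-P|+|\partial_{il}P|\prec b\Psi^2$. Put $U=(|P|^2+\kappa^2)^{1/2}$. Both $\overline PU^{2p-2}$ and $U^{2p-1}$ are then admissible with $Y=U^{2p-1}+b\Psi U^{2p-2}$. By \eqref{eq:P} and Lemma~\ref{lem:loop}(i),
\[
\E\big[|P|^2U^{2p-2}\big]\prec\Psi^2\,\E Y\le C\kappa\,\E U^{2p-1}.
\]
So $\E U^{2p}\prec\kappa\,\E U^{2p-1}$ for every $p$, which proves \eqref{eq:Pbound}.

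Let $b_*=|\zeta|^{1/2}+1/(n\eta)$, and note that $b_*\ge n^{-1/3}$. If $|m-m_t|\prec b$ with $b\ge b_*$, we may take $\Psi^2=b/(n\eta)+\tau n^{-2/3}\le2bb_*$. Then \eqref{eq:P} and \eqref{eq:Pbound} give $|m-m_t|\prec b^{5/8}b_*^{3/8}$. Iterating from a constant $b$ proves the first assertion.

By \eqref{eq:square}, $z_t(m)-\rho_t=\varphi(m)^2$ in a fixed neighborhood of $m_t$. Here $\varphi$ is conformal and real on the real line, with $\varphi'=1+O(\tau+|m-m_t|)$. If $|\zeta|\le c$ for a small constant $c$, Lemma~\ref{lem:weak}(i) places $m$ in this neighborhood. Since $P=m(\zeta-\varphi(m)^2)$, we get
\begin{equation}\label{eq:stab}
\varphi(m)=\pm\sqrt\zeta+O\big(|P|\,|\zeta|^{-1/2}\big),\qquad \im\varphi(m)\asymp\im m>0 .
\end{equation}

Take $\zeta=(K+\mathrm i)n^{-2/3}$ with $|\zeta|\le c$ and $K\ge n^\nu$, where $\nu>0$ is arbitrary. Suppose that $\im m\prec K'n^{-1/3}$ with $1\le K'\le K^{1/2}$. This is true for $K'=K^{1/2}$. Then \eqref{eq:Pbound} with $\Psi^2=K'n^{-2/3}$, together with \eqref{eq:stab}, gives $\im m\prec K^{-1/4}(K')^{3/4}n^{-1/3}$. After boundedly many iterations, $\im m\prec K^{-1/4}n^{-1/3}$. An eigenvalue at $\re z$ would give $\im m\ge n^{-1/3}$. With Lemma~\ref{lem:weak}(iii), this proves the second assertion.

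For the rest of the proof, $m$ and $\varphi$ refer to time zero. Write $\zeta=x+\mathrm i\eta$. First let $-1\le x\le\eta$ and $\eta_*\le\eta\le10$. If $|\zeta|\le c$, then \eqref{eq:Pbound} gives $|P|=o(|\zeta|)$ w.o.p. The sign in \eqref{eq:stab} is therefore positive, and $\im m\asymp|\zeta|^{1/2}$. For $|\zeta|\ge c$ the same relation follows from Lemma~\ref{lem:weak}(i). Next let $x\ge\max(\eta,\eta_*)$. W.o.p.\ all eigenvalues lie below $\rho_0+\eta_*/2$, so
\[
\im m(\rho_0+x+\mathrm i\eta)\asymp\frac\eta x\,\im m(\rho_0+x+\mathrm ix)\asymp\frac\eta{\sqrt x}.
\]
This proves \eqref{eq:reg}.

Finally, consider the disc $|\zeta-t_*^2/4|\le t_*^2/8$. By the last display we may take $\Psi^2=1/(nt_*)$ and $b=t_*$ there. So $P\prec\tau^{1/8}n^{-2/3}$ when $\eta\ge\tau n^{-2/3}$. The sign in \eqref{eq:stab} is positive at the top of the disc, and by continuity it does not change. Both $m$ and $m_*:=\varphi^{-1}(\sqrt\zeta)$ have derivative $O(1/t_*)$ in the disc, so the estimate extends to the real axis. By reflection,
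\[
t_*|m-m_*|\prec\tau^{1/8}n^{-2/3}=o(t_*^2)
\]
on the whole disc. Near its center, Cauchy's estimates give
\[
m'=\frac{1+o(1)}{2\sqrt\zeta},\qquad m''=-\frac{1+o(1)}{4\zeta^{3/2}} .
\]
Hence $\xi=\rho_0+(1+o(1))t_*^2/4$ and $\gamma_+=1+o(1)$. On the real diameter of the disc, $E_+$ is the minimum of $z-t_*m$, and $\rho_{t_*}$ is the minimum of $z-t_*m_*=z_{t_*}(m_*)$. So they differ by $o(n^{-2/3})$. Using the dimension $N=n-1$ in Result~\ref{res:LY} rescales $t$ and $m$ by reciprocal factors $1+O(1/n)$, which affects neither conclusion.
\end{proof}

The same arguments apply to $-H$. One changes the sign of $q$ in \eqref{eq:res}, \eqref{eq:exp} and the defect, while $\cN$, $\Lambda$ and $\rho_t$ are unchanged.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $\delta=\eps/200$, $\eta_0=n^{-2/3-2\delta}$ and $\Psi=n^{-1/3+2\delta}$. For $|\zeta|\le3n^{-2/3+\delta}$ and $\im\zeta\ge\eta_0/2$, Lemma~\ref{lem:edge} gives $|m-m_t|\prec\Psi$. So \eqref{eq:Psi} holds, and \eqref{eq:P} gives
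\begin{equation}\label{eq:Pmicro}
P=(m-m_t)^2-\zeta+O_\prec(\tau\Psi^2).
\end{equation}
Take finitely many real functions $h_\alpha$, supported in $[-n^\delta,n^\delta]$ and bounded and Lipschitz uniformly in $n$. Put
\[
X_\alpha(t)=\frac n\pi\int h_\alpha(n^{2/3}x)\,\im m(\rho_t+x+\mathrm i\eta_0)\,dx .
\]
Let $X^-$ be another such family, formed from $-H$ at time zero. Let $F=F(X(t))$ and $F^-=F^-(X^-)$ be bounded smooth real functions with bounded derivatives. We show that
\begin{equation}\label{eq:compare}
\E[F(X(t_*))F^-]-\E[F(X(0))F^-]\longrightarrow0 .
\end{equation}

The law of $H_t$ evolves under the generator $\frac n4\sum_{i,l}\pi_i\pi_l\partial_{il}^2$. Applied to $m$, it gives $m\,\partial_zm+\frac1{2n}\partial_z^2m$. We also have
\[
\partial_{il}m=-\frac2n\,\partial_zG_{il},\qquad \sum_{i,l}\pi_i\pi_lG_{il}^2=\frac1n\,\partial_zm,\qquad \frac{d\rho_t}{dt}=-m_t .
\]
Write $F_\alpha$ for the partial derivatives of $F$. The chain rule yields
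\begin{equation}\label{eq:ddt}
\frac d{dt}\E[FF^-]=\sum_\alpha\frac n{2\pi}\int h_\alpha(n^{2/3}x)\,\im\mathcal K_\alpha'(x+\mathrm i\eta_0)\,dx,
\end{equation}
where $\mathcal K_\alpha$ is the analytic function
\[
\mathcal K_\alpha(\zeta)=\E\Big[F^-\Big(\big((m-m_t)^2-\zeta\big)F_\alpha-\sum_{i,l}\pi_i\pi_lG_{il}\big(\partial_{il}F_\alpha-G_{il}F_\alpha\big)\Big)\Big].
\]
The term $-\zeta$ adds a real constant to $\mathcal K_\alpha'$, so it does not affect \eqref{eq:ddt}.

Each $X_\alpha$ integrates $\im m$ against a measure of total variation $O(n^{1/3+\delta})$. By \eqref{eq:dm}, $\Phi=F^-F_\alpha$ is admissible with $Y=n^{6\delta}$, and it satisfies \eqref{eq:strong} with
\[
\Phi_{il}=F^-\partial_{il}F_\alpha+F_\alpha\,\partial^0_{il}F^- .
\]
Here $\partial^0_{il}$ is the corresponding derivative in $H$.

We check that the second summand is negligible. Its contribution to $\sum\pi_i\pi_lG_{il}\Phi_{il}$ is at most $Cn^{1/3+\delta}\sup_{z'}n^{-3}|\Tr RR_0^2|$. Here $R_0=(H-z')^{-1}$, with $z'$ near the lower edge and $|\im z'|=\eta_0$. The resolvent identity gives
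\[
(z-z')\Tr RR_0^2=\Tr(R-R_0)R_0+\sqrt t\,\Tr RWR_0^2\prec n^2\Psi^2(1+\sqrt t/\eta_0),
\]
since both resolvents have Hilbert--Schmidt norm $O_\prec(n\Psi)$. As $|z-z'|\ge1$, the contribution is $O_\prec(n^{3\delta}\sqrt{t_*}\,\Psi^2)$, which is smaller than $\tau\Psi^2Y$.

Lemma~\ref{lem:loop}(ii) and \eqref{eq:Pmicro} now give $\mathcal K_\alpha\prec\tau n^{6\delta}\Psi^2$. Cauchy's estimate on discs of radius $\eta_0/2$ gives $\mathcal K_\alpha'\prec\tau n^{12\delta}$. So \eqref{eq:ddt} is $O_\prec(\tau n^{1/3+13\delta})$, and its integral over $[0,t_*]$ is $O_\prec(\tau^{1/2}n^{13\delta})=o(1)$. This proves \eqref{eq:compare}.

To pass to eigenvalues, let $\mu_s(t)$ be the eigenvalues of $n^{2/3}(H_t-\rho_t)$. Then $X_\alpha=\sum_s(h_\alpha*p)(\mu_s)$, where $p$ is the Poisson kernel of width $n^{-2\delta}$. We have
\[
|h_\alpha*p-h_\alpha|(x)\le \frac{C\log n}{x^2+n^{2\delta}} .
\]
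Lemma~\ref{lem:edge} at $\zeta=\mathrm in^{-2/3+\delta}$ gives $\sum_s(\mu_s^2+n^{2\delta})^{-1}\prec n^{-\delta/2}$. So $X_\alpha=\sum_sh_\alpha(\mu_s)+o(1)$ w.o.p.

Fix thresholds $x_\alpha$ and a small $\kappa>0$. Choose $0\le h_\alpha\le1$, equal to zero below $x_\alpha$ and to one on $[x_\alpha+\kappa,n^\delta/2]$. W.o.p.\ no $\mu_s$ exceeds $n^\delta/2$. So, up to $o(1)$, $X_\alpha$ lies between the numbers of points above $x_\alpha+\kappa$ and above $x_\alpha$.

By Lemma~\ref{lem:edge} and Result~\ref{res:LY}, the conditional law given $A$ of the $k$ largest $\mu_s(t_*)$ converges in probability to that of the $k$ largest $\mathrm{Airy}_1$ points. These eigenvalues are therefore asymptotically independent of $A$, and in particular of $X^-$. The limit has continuous marginals. Using \eqref{eq:compare} and then letting $\kappa\to0$ gives the same limit for the $k$ largest $\mu_s(0)$. The argument for $-H$ gives the limit at the lower edge, and the factor $F^-$ in \eqref{eq:compare} gives the independence of the two edges. Finally, the eigenvalues of $H$ are $q\lambda_2,\dots,q\lambda_n$, and w.o.p.\ $\rho_0=q\varrho=2+o(1)$.
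\end{proof}

\subsection{Proof of Corollary~\ref{cor:CL}}

\begin{proof}
Let $u_{ij}=\omega_i\omega_j/\sum_a\omega_a$, and let $\bar\omega$ be the mean weight. By \eqref{eq:ass}, $u_{ij}=O(1/\bar\omega)$. Following Janson \cite{Ja}, compare the model with the one whose edge probabilities are $u_{ij}/(1+u_{ij})$. Their squared Hellinger distance is at most
\[
C\sum_{i,j}u_{ij}^3=C\,\frac{(\sum_i\omega_i^3)^2}{(n\bar\omega)^3}\le C\bar\omega\,n^{-1/3-2\eps}\longrightarrow0 .
\]
In the second model the probability of a graph depends only on its degrees, so the graph is uniform given its degrees. By Chernoff's bound, w.o.p.\ $d_i=(1+o(1))\omega_i$ for all $i$. So the degrees satisfy \eqref{eq:ass} with $\eps/2$, and Theorem~\ref{thm:main} applies conditionally.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:nec}}

\begin{proof}
Let $v=\av{(\theta-1)^2}=n^{-1}\sum_i\theta_i-1\ge\eps$, and let $V=\sqrt{nd}\,\Av[(\theta_i-1)(\theta_j-1)]$. Note that $\sqrt{nd}=o(n^{2/3})$. By \eqref{eq:chi} and \eqref{eq:switch},
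\begin{equation}\label{eq:V}
\E[VF]=\sqrt{nd}\ \E\Av\big[\chi(\theta_i-1)(\theta_l-1)(\wt F-F)\big]+o(1)\,\E|F| .
\end{equation}
Since $|\wt V-V|\le C/\sqrt{nd}$, the choice $F=V$ gives $\E V^2\le C$.

Suppose that $n^{2/3}(q\lambda_2-a_n)$ is tight. By Theorem~\ref{thm:main}, so is $n^{2/3}(\rho_0-a_n)$. Then $F=\exp(\mathrm i\sqrt{nd}\,(\rho_0-a_n))-1$ tends to zero in $L^2$, and $\E[VF]\to0$. On the other hand, Lemma~\ref{lem:cover}(iii) and (iv) give w.o.p.
\[
nd\,(\wt\rho_0-\rho_0)=2(\theta_i-\theta_k)(\theta_l-\theta_j)+O(\tau).
\]
Also $\Av[(\theta_i-1)(\theta_l-1)(\theta_i-\theta_k)(\theta_l-\theta_j)]=v^2+V^2/(nd)$. So the right side of \eqref{eq:V} equals $2\mathrm iv^2+o(1)$, a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:power}}

\begin{proof}
Testing $L$ on the component of $D^{1/2}1_U$ orthogonal to $u$ gives $\lambda_2\ge1-\mathrm{Ncut}(U)\ge\kappa$. Root the covering tree and write the lift of $L$ as $Q+Q^T$, where row $a$ of $Q$ is supported on the children of $a$. These rows have disjoint supports and squared norms at most $1/d_{\min}$. So $\varrho\le2/\sqrt{d_{\min}}$, and the claim follows.
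\end{proof}

\section{Examples}

\paragraph{\textsc{Regular and Erd\H{o}s--R\'enyi graphs:}}
For equal degrees, $\varrho=2\sqrt{d-1}/d$, and \eqref{eq:ass} becomes the range $n^\eps\le d\le n^{1/3-\eps}$ of \cite{HY2}. Equal weights in Corollary~\ref{cor:CL} give $G_{n,p}$ with $np$ in the same range. There the Laplacian statistic of \cite{BS} has the $TW_1$ limit once its centering is replaced by $\varrho$.

\paragraph{\textsc{Power-law degrees:}}
Let $\omega_i=n^{a}(n/i)^{1/\gamma}$, so that the weights have tail exponent $\gamma$. Condition \eqref{eq:ass} holds whenever $\gamma>9/4$ and $a>0$ is small enough. The hubs need not be trimmed or regularized.

\paragraph{\textsc{Degree-corrected blockmodels:}}
The subgraph induced by one block has independent edges with probabilities of product form. So Corollary~\ref{cor:CL} calibrates the test on every block whose weights satisfy \eqref{eq:ass}. A union of blocks is rejected, by Lemma~\ref{lem:power}, if its minimum degree diverges and it has a split with $\mathrm{Ncut}$ bounded away from one from below.

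\section{Discussion}

We have shown that a single statistic, the ratio of $\lambda_2$ to the spectral radius of the covering tree, has the same Tracy--Widom limit over a wide class of sparse degree sequences. The $n$ nuisance parameters of the degree-corrected null are removed by conditioning, and the remaining dependence on the graph is carried by $\varrho$.

Some questions are not settled here. We gain only a power of $d$ in the loop equation, so the proof needs $d\ge n^\eps$. The third condition in \eqref{eq:ass} makes the ban on multiple edges invisible at the scale $n^{-2/3}$. For denser graphs we expect that $\varrho$ needs a correction of relative order $d/n$. Our results are asymptotic, and we have not examined their accuracy on small graphs. Finally, the theorem calibrates the test on a fixed vertex set, or on a block that has been recovered exactly. It does not cover a subgraph produced by an imperfect data-dependent split, which a complete analysis of recursive bipartitioning would require.

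\end{document}
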